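# THE OPTIMAL WIDTH OF POLYNOMIAL-TIME CERTIFICATES FOR RANK-TWO PAIRWISE READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph score computed from uncertain node representations can be certified by enclosing its maximum in an interval. For nonnegatively weighted inner products of unit-cube vectors near a rank-two subspace, a recent polynomial-time certificate has width $2nW\varepsilon^2$. Here $n$ is the dimension, $W$ the total pair weight, and $\varepsilon$ a small residual radius. We prove that this width is optimal, including the constant. For every $\delta>0$, every large $n$, and every small rational $\varepsilon$, there is a fixed rational subspace on which width $(2-\delta)nW\varepsilon^2$ is NP-hard to achieve. The construction uses both the upper and the lower faces of the cube. Suppose instead that the projected candidates stay $3\varepsilon$ away from the lower faces and come that close to only $o(n)$ upper faces. We then give a polynomial-time certificate of width $(4/3+o(1))nW\varepsilon^2$, and prove that $4/3$ is optimal for this class unless $\mathrm P=\mathrm{NP}$.

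## 1 INTRODUCTION

When representations are missing, a threshold decision is safe only if it holds for every admissible completion. An interval containing the largest possible score settles all thresholds outside it. Its width therefore determines how many decisions remain open.

Anonymous (2026) studies this task for sums of pairwise inner products, with each unknown vector confined to a thin tube around a plane. That work solves the projected problem exactly by minimum cut, and bounds each residual inner product between $-n\varepsilon^2$ and $n\varepsilon^2$. The result is an interval of width $2nW\varepsilon^2$.

This treatment of the residuals looks wasteful. All weights are nonnegative, so the residuals prefer to align, and only two linear equations couple their coordinates. The known hardness result leaves room for a large improvement: its gap is $16\varepsilon^2$, while $W$ grows with the instance. It is consistent with polynomial-time width $\delta nW\varepsilon^2$ for every fixed $\delta>0$.

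We show that the constant two cannot be lowered. The projected domain can have two very short edges along which almost all residual coordinates must change sign, in opposite directions. One nonnegative interaction between these edges then rewards disagreement, and its value sweeps out almost the whole residual range.

**Contributions.**

- **Optimality of the projected certificate.** For large $n$ and small $\varepsilon$, width $(2-\delta)nW\varepsilon^2$ is NP-hard on a subspace that depends on $n,\varepsilon,\delta$ but not on the instance (Theorem 1, Section 3).
- **A second threshold under a coordinate margin.** If the projected candidates avoid the lower faces of the cube and approach only $o(n)$ upper faces, the optimal constant is $4/3$. We prove both the algorithm and the matching hardness (Theorems 2 and 3, Section 4).

## 2 MODEL AND MAIN RESULTS

We use the model of Anonymous (2026). Let $S\subset\mathbb R^n$ be a rational plane with orthogonal projector $P$, spanned by the cone $C=S\cap\mathbb R^n_+$. For rational $\varepsilon>0$, put

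$$K_\varepsilon=\{b\in[0,1]^n:\|(I-P)b\|_\infty\le\varepsilon\},\qquad Q_\varepsilon=PK_\varepsilon .$$

A *lift* of $s\in Q_\varepsilon$ is a point of $K_\varepsilon$ projecting to $s$. An instance has any number of columns $b_i\in K_\varepsilon$, rational weights $w_{ij}\ge0$, and rational *native fields* $h_i\in C$:

$$J(B)=\sum_{i<j}w_{ij}\langle b_i,b_j\rangle+\sum_i\langle h_i,b_i\rangle,\qquad U_\varepsilon=\max_B J(B),\qquad W=\sum_{i<j}w_{ij}.$$

An algorithm has *normalized width* $c$ if it always returns an interval of length at most $c\,nW\varepsilon^2$ containing $U_\varepsilon$. We call this width *hard for* $(S,\varepsilon)$ if achieving it in polynomial time, with $S$ and $\varepsilon$ fixed, implies $\mathrm P=\mathrm{NP}$.

**The projected certificate.** Let $u,v$ generate the extreme rays of $C$, each scaled to have largest coordinate one. Define

$$q=\frac{\langle u,v\rangle}{4(\|u\|^2+\|v\|^2)},\qquad D=\operatorname{cone}(u-qv,\,v-qu),\qquad X=Q_\varepsilon\cap D .$$

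Choose coordinates with $v_a=0<u_a$ and $u_{a'}=0<v_{a'}$. Set $\varepsilon_B(S)=q\min\{u_a,v_{a'}\}/(2\|u+v\|_\infty)$, or $\varepsilon_B(S)=1$ if $q=0$. The *responses* of a point are its inner products with the two generators of $D$. The vertices of $X$ with Pareto-maximal responses form the *response chain*, ordered by increasing second response. Theorem 1 of Anonymous (2026) gives normalized width $2$ whenever $\varepsilon\le\varepsilon_B(S)$.

**Theorem 1 (The constant two is optimal).** *For every $\delta>0$ there are $n_0$ and $\varepsilon_0>0$ with the following property. For all $n\ge n_0$ and all rational $0<\varepsilon\le\varepsilon_0$, there is a rational plane $S\subset\mathbb R^n$ with $\varepsilon\le\varepsilon_B(S)$ such that normalized width $2-\delta$ is hard for $(S,\varepsilon)$.*

*Moreover, there is an absolute constant $C_0$ such that the same holds with width $2-C_0/n$, for each $n\ge C_0$ and all sufficiently small rational $\varepsilon>0$, depending on $n$.*

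For the second threshold, say that the tube has *margin with $k$ saturated coordinates* if two conditions hold:

1. Every coordinate of every response-chain vertex is at least $3\varepsilon$.
2. Outside one set of $k$ coordinates, these values are also at most $1-3\varepsilon$.

Both conditions can be checked in polynomial time.

**Theorem 2 (A narrower certificate).** *Let $0<\varepsilon\le\min\{\varepsilon_B(S),1/6\}$, and suppose the tube has margin with $k$ saturated coordinates. A deterministic algorithm, polynomial in the full input including $S$ and $\varepsilon$, returns a feasible $B$ with*

$$J(B)\le U_\varepsilon\le J(B)+\Big(\tfrac43n+\tfrac23k+4n^{3/4}\Big)W\varepsilon^2 .$$

**Theorem 3 (Hardness under margin).** *For every $\delta>0$ there is $n_0$ such that the following holds for all $n\ge n_0$ and all rational $0<\varepsilon\le1/(n_0n)$. There are rational planes $S,S'\subset\mathbb R^n$, each satisfying $\varepsilon\le\varepsilon_B$ and having margin with eight saturated coordinates, such that:*

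*(a) normalized width $4/3-\delta$ is hard for $(S,\varepsilon)$;*

*(b) normalized width $2/3-\delta$ is hard for $(S',\varepsilon)$, and $S'$ depends only on $n$.*

Part (b) shows that the order $nW\varepsilon^2$ remains necessary when the plane is held fixed and the radius tends to zero.

Table 1: Normalized widths for large $n$ and small $\varepsilon$.

| Class of tubes | Polynomial time | Hard below |
|---|---|---|
| All, with $\varepsilon\le\varepsilon_B$ | $2$ (Anonymous, 2026) | $2$ (Theorem 1) |
| Margin, with $k=o(n)$ | $4/3+o(1)$ (Theorem 2) | $4/3$ (Theorem 3) |

## 3 A TUBE THAT FORCES THE FULL WIDTH

We first show how the cube can dictate the sign of almost every residual coordinate. We then reduce a Boolean gap problem to any tube with suitable forced signs, and finally exhibit such a tube.

### 3.1 Forced residuals

Let $R$ be a basis matrix of $S$ with rows $r_j$, and put $G=R^\top R$. Write points of $K_\varepsilon$ as $b=Rx+\varepsilon z$, where $R^\top z=0$ and $\|z\|_\infty\le1$. In this section and Section 4.2, we identify $Q_\varepsilon$ with its polygon of coordinates $x$.

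Let $\nu\in\mathbb R^2$ and $y=R\nu$. A point $b^0=Rx^0+\varepsilon z^0\in K_\varepsilon$ is *forced by* $\nu$ if

- every $j$ with $y_j>0$ has $z^0_j=1$ or $b^0_j=1$, and
- every $j$ with $y_j<0$ has $z^0_j=-1$ or $b^0_j=0$.

**Lemma 4 (Stability).** *Suppose $b^0$ is forced by $\nu$, and let $A=\{j:y_j\ne0,\ z_j^0\ne\operatorname{sgn}y_j\}$. Every $Rx+\varepsilon z\in K_\varepsilon$ satisfies*

$$\varepsilon\sum_{j\notin A}|y_j|\,|z_j-z_j^0|\le-\sum_{j\in A}y_j\,r_j(x-x^0).\tag{1}$$

*Proof.* For $j\notin A$, we have $y_j(z_j-z_j^0)=-|y_j||z_j-z_j^0|$. For $j\in A$, the cube gives $y_j(b_j-b_j^0)\le0$, that is, $\varepsilon y_j(z_j-z_j^0)\le-y_jr_j(x-x^0)$. Sum over $j$ and use $\langle y,z-z^0\rangle=0$. □

Our matrices have an integer scale $p\ge1$. They consist of $O(p)$ bounded *core* rows and $m=n-O(p)$ identical *bulk* rows of size $\Theta(p/m)$. We always take $p/n$ and $\varepsilon n/p$ below a small absolute constant. All implicit constants are absolute.

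A vertex $x^0$ of $Q_\varepsilon$ has *mark* $\pm$ if it has a lift whose bulk residuals all equal $\pm1$, forced by a bounded $\nu$ with $\pm y_j=\Omega(p/m)$ on the bulk. By (1), every point of the tube then satisfies

$$\sum_{j\text{ in bulk}}|z_j\mp1|=O(n\|x-x^0\|/\varepsilon).\tag{2}$$

A vertex has *mark* $*$ if every constant bulk residual in $[-1,1]$ occurs in one of its lifts.

Call an edge of $Q_\varepsilon$ *native* if a strictly positive vector of $S$ exposes it. We write an edge as $\{o+td:|t|\le\ell\}$, where $d$ is bounded and has second coordinate one. Its *type* lists the marks at $t=-\ell$ and $t=\ell$. A vertex exposed by a strictly positive vector of $S$ counts as a native edge with $\ell=0$.

### 3.2 From marked edges to hardness

The Boolean problem has variables $\tau_a\in\{\pm1\}$, a multiset $\mathcal T$ of pairs called *tests*, and a multiset $\mathcal A$ of ordered pairs of distinct variables called *arcs*. A test is cut if its signs differ. An arc $(a,a')$ is violated if $\tau_a>\tau_{a'}$. The *score* of an assignment is

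$$\frac{\#\text{cut tests}-\#\text{violated arcs}}{|\mathcal T|}.$$

**Lemma 5 (Boolean gap).** *For every $\delta>0$ there is $L=L(\delta)\ge1$ such that, on instances with $|\mathcal A|\le L|\mathcal T|$, it is NP-hard to distinguish maximum score at least $1-\delta$ from maximum score at most $\delta$.*

Appendix A derives this from Label Cover by adapting the method of OpenAI (2026).

A *gadget* is a fixed graph with $e$ edges, whose nodes we call *ports*. Each port is assigned a native edge with marked endpoints, and one of two input signs $\tau,\tau'$. That sign selects an endpoint of the port's edge. The *value* of the gadget is the maximum of $\sum\alpha_i\alpha_j$ over adjacent pairs of ports. Here $\alpha_i=\pm1$ if the selected mark is $\pm$, and $\alpha_i\in[-1,1]$ is free if the mark is $*$.

**Proposition 6 (Reduction).** *Suppose that:*

*(i) there is a native edge with half-length $\ell_0=\Theta(1)$ and direction $d_0$, such that $d_0^\top Gd$ is positive and $\Theta(p)$ for $d=d_0$ and for every port direction $d$;*

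*(ii) adjacent ports satisfy $\ell_i\ell_j=O(\varepsilon^2)$;*

*(iii) the gadget has value $v_1$ when $\tau\ne\tau'$, and value $v_0<v_1$ when $\tau=\tau'$.*

*Then, for every $\delta>0$, the following normalized width is hard for $(S,\varepsilon)$:*

$$\frac{v_1-v_0}{e}-O\Big(\delta+\frac pn+L(\delta)\frac{\varepsilon n}{p}\Big).\tag{3}$$

*Proof.* *Step 1: confinement.* Suppose column $i$ is assigned a native edge, exposed by a strictly positive $a_i\in S$. For any $f_i\in S$, the field $Ha_i+f_i$ is native when $H$ is large.

Since $J$ is affine in each column, some optimum consists of vertices of the fixed polytope $K_\varepsilon$. A vertex that does not lie over the assigned edge loses a fixed multiple of $H$ in the field term. A sufficiently large $H$ of polynomial bit length therefore confines each column to the lifts of its edge.

The free choice of $f_i$ lets us recentre each column at its edge midpoint and add any linear term. Up to a computable constant, $U_\varepsilon$ thus equals the maximum of

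$$\sum_{i<j}w_{ij}\big(t_it_j\,d_i^\top Gd_j+\varepsilon^2\langle z_i,z_j\rangle\big)+\sum_i\mu_it_i\tag{4}$$

over these lifts, with coefficients $\mu_i$ of our choice.

*Step 2: the instance.* Put $\Delta=(v_1-v_0)m\varepsilon^2$. Each Boolean variable receives a *switch* column on the edge in (i), with $t=\ell_0\tau$ and $\tau\in[-1,1]$.

Each arc $(a,a')$ contributes $-\Delta(1+\tau_a)(1-\tau_{a'})/4$ to the projected part of (4). This requires linear terms and a positive weight $O(\varepsilon^2n/p)$ between two switches.

Each test receives a fresh copy of the gadget, with one column per port and unit weights. Join each port to the switch of its input sign with weight $w=C_1\varepsilon n/p$, for a large constant $C_1$.

Call a pair *light* if it involves a switch. The light weight per test is $\omega=O(L\varepsilon n/p)$, and $W=(e+\omega)|\mathcal T|$.

*Step 3: evaluation.* Delete the residual inner products of all light pairs. This changes the maximum by at most $n\varepsilon^2\omega|\mathcal T|$. The remaining objective depends on a switch only through $\tau$, and does so affinely. We may therefore take every $\tau=\pm1$.

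Fix these signs and consider one gadget. Let $\eta_i=|t_i-\tau\ell_i|$ be the displacement of port $i$ from its selected endpoint. The contributions are as follows.

- By (i), the light pair of port $i$ contributes a constant independent of $\tau$, minus $\Theta(wp)\eta_i$.
- By (ii), the projected terms inside the gadget are $O(p\varepsilon^2)$. So are the core residual terms.
- By (2), the bulk residual terms are at most $m\varepsilon^2$ times the gadget value, plus $O(n\varepsilon)\sum_i\eta_i$. Suitable lifts attain this bound when all $\eta_i=0$.

For large $C_1$, the cost of displacement exceeds its gain. The optimum of this gadget is therefore a known constant plus $\Delta\mathbf 1\{\tau\ne\tau'\}$, up to $O(p\varepsilon^2)$. Summing over tests and arcs gives

$$U_\varepsilon=\text{known constant}+|\mathcal T|\Big(\Delta\cdot\text{maximum score}\pm O\big((p+n\omega)\varepsilon^2\big)\Big).$$

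The two cases of Lemma 5 are separated by $|\mathcal T|\big(\Delta(1-2\delta)-O((p+n\omega)\varepsilon^2)\big)$. Any shorter interval containing $U_\varepsilon$ distinguishes them. Dividing by $nW\varepsilon^2$ gives (3). □

### 3.3 Two short edges with opposite signs

Put $\beta=\varepsilon/(2+\varepsilon)$, $\lambda=(918+\beta)/1000$, and $m=n-4687p$. Define

$$t_1=\frac{1079.2+\beta}{389+1000\lambda^2},\qquad t_2=\frac{1077.4-\beta}{1307+\beta},\qquad t_3=\frac{897+\beta}{1098}.$$

All three numbers lie in $(0.8,0.9)$. Table 2 specifies $R$, together with residuals at the four points

$$x^1=(1+\varepsilon+0.7t_1\varepsilon,\,-t_1\varepsilon),\quad x^2=(1+\varepsilon,\,0),\quad x^3=(\varepsilon,\,1),\quad x^4=(-\varepsilon,\,1+\varepsilon).$$

Table 2: The tube for Theorem 1. Decimals are exact. The symbols $\uparrow$ and $\downarrow$ indicate $b_j=1$ and $b_j=0$.

| Row | Copies | $z^1$ | $z^2$ | $z^3$ | $z^4$ |
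|---|---|---|---|---|---|
| $(0.5,\,0)$ | $2196p$ | $1$ | $1$ | $t_3$ | $0.5\downarrow$ |
| $(1,\,0.7)$ | $p$ | $-1\uparrow$ | $-1\uparrow$ | $1$ | $-1$ |
| $(1,\,0.8)$ | $100p$ | $-0.94$ | $-1\uparrow$ | $1$ | $-1$ |
| bulk: $\frac pm(2.5-\frac\beta2,\,2.3)$ | $m$ | $-1$ | $1$ | $1$ | $-1$ |
| $(1,\,1)$ | $1000p$ | $-1$ | $-1\uparrow$ | $-1\uparrow$ | $-0.445$ |
| $(1+\beta)(0.5,\,1)$ | $p$ | $-1$ | $1$ | $-1\uparrow$ | $-1\uparrow$ |
| $(0,\,1)$ | $389p$ | $t_1\downarrow$ | $t_2$ | $0\uparrow$ | $-1\uparrow$ |
| $(0,\,\lambda)$ | $1000p$ | $\lambda t_1\downarrow$ | $t_2$ | $1$ | $1$ |
| forcing vector $\nu$ | | $(0.8,-1)$ | $(1,0)$ | $(0,1)$ | $(-1,1)$ |

**Lemma 7 (Opposite edges).** *The segments $[x^1,x^2]$, $[x^2,x^3]$, and $[x^3,x^4]$ are native edges. The first has type $(-,+)$ and the third has type $(+,-)$. Also $\varepsilon_B(S)>1/200$.*

*Proof.* *Feasibility.* Summing each residual column against the rows gives $R^\top z^i=0$. Three of these eight equations define $t_1,t_2,t_3$. In the other five, the terms in $\beta$ cancel, and division by $p$ leaves

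$$\begin{aligned}
z^1:&\quad1098-1-94-2.5-1000-0.5=0,\\
z^2:&\quad1098-1-100+2.5-1000+0.5=0,\\
z^3:&\quad0.7+80+2.3-1000-1+918=0,\\
z^4:&\quad549-1-100-2.5-445-0.5=0,\\
&\quad-0.7-80-2.3-445-1-389+918=0.
\end{aligned}$$

The entries with arrows follow by substitution. Three other coordinates are within $O(\varepsilon)$ of one:

- $1+(0.06-0.1t_1)\varepsilon$ and $1-0.3t_1\varepsilon$, at $x^1$;
- $1-0.445\varepsilon$, at $x^4$.

All three are below one. The remaining core coordinates near zero are $t_2\varepsilon$ and $(0.5+t_3)\varepsilon$, which are positive. Bulk coordinates are $\Theta(p/m)$ and positive, since $\varepsilon n/p$ is small. Hence all four lifts lie in $K_\varepsilon$.

*Marks.* The rows are listed by nondecreasing slope. The four vectors $R\nu$ vanish, respectively, on the third row type, the last two, the first, and the fifth. Reading the signs on either side shows that each lift is forced. On the bulk, $R\nu$ equals $p/m$ times $-0.3$, $2.5$, $2.3$, and $-0.2$, respectively, up to $O(\beta)$. The marks are therefore $-,+,+,-$.

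*Edges.* Every row gives a valid inequality $r_jx\le1+\varepsilon$ for $Q_\varepsilon$. The three segments lie on the boundary lines of the second, fifth, and sixth row types. Each of $x^2,x^3,x^4$ lies on two such lines, with the seventh type supplying the second line at $x^4$. These points are therefore vertices.

On the first line, the right side of (1) at $x^1$ equals $p(389+1000\lambda^2)(x_2-x_2^1)$. It must be nonnegative, so $x^1$ is also an endpoint.

*Native exposure.* Up to entries of size $O(\varepsilon+p/m)$,

$$\frac Gp=\begin{pmatrix}1650.25&1081.2\\1081.2&2297.214\end{pmatrix}.$$

The vector of $S$ representing the functional $x\mapsto r_jx$ is $RG^{-1}r_j^\top$. It is strictly positive whenever $r_j$ lies strictly between the columns of $G$. Those columns have slopes below $0.66$ and above $2.12$, while our three normals have slopes $0.7$, $1$, and $2$.

Finally, $C=R\mathbb R_+^2$, so $u$ and $v$ are the two columns of $R$ up to a factor $1+\beta$. This gives $q>0.06$, $\|u+v\|_\infty\le2$, and $\min\{u_a,v_{a'}\}=1/2$. □

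*Proof of Theorem 1.* Put the switches on $[x^2,x^3]$, so that $\ell_0=1/2$ and $d_0=(-1,1)$. For $d=(-\alpha,1)$ with $\alpha\in\{0.7,1,2\}$, we have $d_0^\top Gd/p\approx569\alpha+1216$. This verifies (i).

The gadget consists of two adjacent ports, placed on $[x^1,x^2]$ and $[x^3,x^4]$ and controlled by $\tau$ and $\tau'$. Both edges have length $O(\varepsilon)$, which verifies (ii). The gadget value is $-\tau\tau'$, so $(v_1-v_0)/e=2$.

For the first statement, apply Proposition 6 with $\delta'$ a small multiple of $\delta$, and with $p=\lfloor\delta'n\rfloor$. Take $\varepsilon_0=\delta'^2/L(\delta')$. For the second statement, take $p=1$, $\delta'=1/n$, and $\varepsilon\le1/(n^2L(1/n))$. □

## 4 THE THRESHOLD UNDER A COORDINATE MARGIN

Both negative marks in Table 2 rely on coordinates equal to zero. Under the margin assumption, the unsaturated residuals can instead be chosen monotonically along the chain. We use this to narrow the certificate, and then show that the gain cannot be increased.

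### 4.1 Two lifts and one cut

Assume the hypotheses of Theorem 2, and let $N$ be the set of the $n-k$ unsaturated coordinates. In this subsection, projected points are vectors in $S$. We use three facts from Anonymous (2026, Appendix A).

- **(F1)** The polygon $X$ is computable in polynomial time. The cone $D$ contains $C$, and its elements have pairwise nonnegative inner products.
- **(F2)** Every point of $Q_\varepsilon\setminus D$ has all coordinates at most $1/2$.
- **(F3)** Vectors of $S$ with nonpositive first response and nonnegative second response have pairwise nonnegative inner products. If each column has a finite ordered list of vectors whose increments all have pairwise nonnegative inner products, one minimum cut maximizes a nonnegatively weighted sum of their inner products plus arbitrary unary terms.

Appendix B proves the next two lemmas.

**Lemma 8 (Monotone lifts).** *One can compute lifts $x+\varepsilon\zeta(x)$ of the response-chain vertices such that $\zeta_j(x)$ is monotone along the chain for every $j\in N$.*

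**Lemma 9 (Random signs).** *Let $\sigma\in\{\pm1\}^n$ have uniform 8-wise independent entries. For every $\rho\in[0,1]^n$,*

$$\mathbb E\max\{\langle\sigma,z\rangle:z\in S^\perp,\ |z_j|\le\rho_j\text{ for all }j\}\ge\|\rho\|_1-2n^{3/4}.$$

The monotone lift performs well if it is close to the optimal residual. If it is far away, their midpoint leaves room to move every column toward a common sign vector. Weighting these two options by $1/3$ and $2/3$ cancels the unknown distance.

*Proof of Theorem 2.* *Step 1: a cost for leaving the chain.* Scale the generators of $D$ so that each response has maximum one on $X$, and let $c$ be their sum. Write $s\succeq x$ if both responses of $s$ are at least those of $x$.

In response coordinates, join consecutive chain vertices and extend the two ends to $(1,0)$ and $(0,1)$. Let $\mathcal L$ be the part of this curve inside $D$. For $x\in\mathcal L$, put $\bar x=x$ on the chain, and let $\bar x$ be the adjacent chain endpoint on an extension. Then $\bar x\succeq x$. Extend $\zeta$ affinely along chain edges and constantly along the extensions.

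Let $\deg_i=\sum_jw_{ij}$ and $\pi_i=2\deg_i+\langle h_i,c\rangle$. If $s_i\in X$, $x_i\in\mathcal L$, $t_i\ge0$, and $s_i+t_ic\succeq x_i$, then

$$J(s)\ge J(x)-\sum_i\pi_it_i.\tag{5}$$

To see this, replace one column at a time. Its conditional field lies in $D$ and has inner product at most $\pi_i$ with $c$.

*Step 2: the surrogate objective.* For $\sigma\in\{\pm1\}^n$ and $x\in\mathcal L$, define the linear-programming value

$$\phi_i(x)=\max\big\{\deg_i\varepsilon^2\langle\sigma,z\rangle-\pi_it:\ s\in X,\ z\in S^\perp,\ s+\varepsilon z\in K_\varepsilon,\ t\ge0,\ s+tc\succeq x\big\}.$$

With $\zeta_N$ denoting restriction to $N$, set

$$\Psi_\sigma(x)=J(x)+\frac{\varepsilon^2}3\sum_{i<j}w_{ij}\big(\langle\zeta_N(x_i),\zeta_N(x_j)\rangle-k\big)+\frac23\sum_i\phi_i(x_i)-\frac23nW\varepsilon^2 .$$

Each configuration $x$ gives two feasible matrices. The first, $B'$, has columns $\bar x_i+\varepsilon\zeta(x_i)$. The second, $B''$, consists of the maximizers defining $\phi_i(x_i)$. For $z,z'\in[-1,1]^n$, expanding $(1-\sigma_jz_j)(1-\sigma_jz_j')\ge0$ gives

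$$\langle z,z'\rangle\ge\langle\sigma,z\rangle+\langle\sigma,z'\rangle-n.$$

Together with (5), this shows $\frac13J(B')+\frac23J(B'')\ge\Psi_\sigma(x)$.

*Step 3: optimizing the surrogate.* The function $\phi_i$ is concave on each segment of $\mathcal L$, and $|\phi_i|\le n\deg_i\varepsilon^2$. For every segment and every integer $|l|\le n$, compute the endpoints of the interval $\{\phi_i\ge l\deg_i\varepsilon^2\}$ when it is nonempty. Use these points as the labels of column $i$.

Any $x_i$ can be rounded to the endpoints of the highest such interval containing it, independently across columns and with its mean preserved. This preserves the separately affine terms in expectation, and lowers $\phi_i$ by at most $\deg_i\varepsilon^2$. Restricting to the labels thus loses at most $\frac43W\varepsilon^2$.

By (F3) and Lemma 8, the vectors $(x,\varepsilon\zeta_N(x)/\sqrt3)$ have increments with pairwise nonnegative inner products along $\mathcal L$. One minimum cut therefore maximizes $\Psi_\sigma$ over the labels. Do this for every $\sigma$ in a polynomial-size 8-wise independent sample space (Alon et al., 1986), and return the best of the resulting matrices $B',B''$.

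*Step 4: locating an optimum.* Among optimal solutions, choose $b_i=s_i+\varepsilon z_i$ to maximize $\sum_i\langle u+v,b_i\rangle$. Each $b_i$ has a coordinate equal to one, since otherwise it could be moved along $u+v$. By (F2), $s_i\in X$.

For every chain vertex $x$, the margin gives $(1-2\varepsilon)x+\varepsilon z_i\in K_\varepsilon$. Let $f\in D$ be the conditional field $h_i+\sum_jw_{ij}s_j$, or $u+v$ if that field vanishes. Our choice of optimum gives $\langle f,s_i\rangle\ge(1-2\varepsilon)\langle f,x\rangle$.

Scale $f$ so that its larger coefficient in the generators of $D$ is one. Then $\langle f,s_i\rangle\le\langle c,s_i\rangle$, and $\langle f,x\rangle\ge1$ at one end of the chain. Hence $\langle c,s_i\rangle\ge1-2\varepsilon\ge2/3$.

Choose $t_i\ge0$ with $x_i=s_i+t_ic\in\mathcal L$. Expanding $J$ gives

$$J(x)\ge J(s)+\tfrac13\sum_i\pi_it_i.\tag{6}$$

*Step 5: cancellation.* Let $\Delta_i=\sum_{j\in N}|\zeta_j(x_i)-(z_i)_j|$. Then

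$$\langle\zeta_N(x_i),\zeta_N(x_j)\rangle\ge\langle z_i,z_j\rangle-k-\Delta_i-\Delta_j.\tag{7}$$

The midpoint of $b_i$ and $\bar x_i+\varepsilon\zeta(x_i)$ is feasible for $\phi_i(x_i)$ with $t=t_i/2$. By the margin, its projected coordinates in $N$ lie in $[\varepsilon,1-\varepsilon]$. We may therefore add to its residual any vector of $S^\perp$ that is supported on $N$ and bounded coordinatewise by $|\zeta(x_i)-z_i|/2$. Since $\mathbb E\sigma=0$, Lemma 9 gives

$$\mathbb E\,\phi_i(x_i)\ge\deg_i\varepsilon^2\big(\Delta_i/2-2n^{3/4}\big)-\pi_it_i/2.\tag{8}$$

Put $Z=\sum_{i<j}w_{ij}\langle z_i,z_j\rangle$, so that $U_\varepsilon=J(s)+\varepsilon^2Z$ and $Z\le nW$. When (6)–(8) are substituted into $\Psi_\sigma$, all terms in $t_i$ and $\Delta_i$ cancel:

$$\begin{aligned}
\mathbb E\,\Psi_\sigma(x)&\ge J(s)+\tfrac13\varepsilon^2Z-\big(\tfrac23n+\tfrac23k+\tfrac83n^{3/4}\big)W\varepsilon^2\\
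&\ge U_\varepsilon-\big(\tfrac43n+\tfrac23k+\tfrac83n^{3/4}\big)W\varepsilon^2 .
\end{aligned}$$

Adding the loss from Step 3 proves the theorem. □

### 4.2 A triangle attains four thirds

The lower bound replaces the type $(+,-)$ by the two types $(*,-)$ and $(+,*)$. Take $p=1$, $m=n-8$, and a rational parameter $\eta$ with $\varepsilon\le\eta\le10^{-4}$. With $\kappa=(1+\varepsilon)/(1+3\eta)$, define

$$x^1=\kappa(1,-3\eta),\quad x^2=(1+0.87\varepsilon,-0.13\varepsilon),\quad x^3=(1+0.88\varepsilon,\,0.12\varepsilon),\quad x^4=\kappa(1,3\eta).$$

Table 3: The tube for Theorem 3. The bulk value $\alpha\in[-1,1]$ is arbitrary.

| Row | Copies | $z^1$ | $z^2$ | $z^3$ | $z^4$ |
|---|---|---|---|---|---|
| $(1,-1)$ | $2$ | $-1\uparrow$ | $-1\uparrow$ | $-0.76\uparrow$ | $1$ |
| $(1,\,1)$ | $2$ | $1$ | $-0.74\uparrow$ | $-1\uparrow$ | $-1\uparrow$ |
| $(1-3\eta,-2)$ | $1$ | $-1\uparrow$ | $1$ | $1$ | $1$ |
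| $(1-3\eta,\,2)$ | $1$ | $1$ | $1$ | $1$ | $-1\uparrow$ |
| $(0.75+3\eta,-15.02)$ | $1$ | $\bullet$ | $1$ | $1$ | $\bullet$ |
| $(0.75+3\eta,\,15)$ | $1$ | $\bullet$ | $1$ | $1$ | $\bullet$ |
| bulk: $(0.02,\,0.5)/m$ | $m$ | $\alpha$ | $-1$ | $1$ | $\alpha$ |

*Proof of Theorem 3.* *Marks.* Direct summation gives $R^\top z^2=R^\top z^3=0$. For $z^1$ and $z^4$, the first six rows contribute $(0,\pm8)$ to $R^\top z$. Solving $R^\top z=0$ for the two bullet entries gives values of magnitude below $1/3$.

Among the first six rows, every entry without an arrow has $b_j\le1-3\eta+2.13\varepsilon<1$. The last two core coordinates are near $0.75$, and the bulk coordinates are near $0.02/m$. All the lifts are therefore feasible.

The middle two lifts are forced by $(22,-1)$ and $(1,0)$, respectively. The marks are $*,-,+,*$.

*Edges.* The lift at $x^2$ is also forced by $(25,-1)$. For this vector, (1) gives the valid inequality $(100,-4)\cdot(x-x^2)\le0$, which is tight at $x^3$. The boundary of $Q_\varepsilon$ thus follows five supporting lines, with normals

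$$(1-3\eta,-2),\quad(1,-1),\quad(1,-0.04),\quad(1,1),\quad(1-3\eta,2).$$

Consecutive lines meet at $x^1,\dots,x^4$. Along the last line, $z^4$ remains feasible from $x^4$ until at least $x_2=0.01$. We put the switches on this last edge.

Up to $O(\eta+1/m)$, the matrix $G$ has diagonal entries $7.125$ and $462.6004$, and off-diagonal entry $-0.015$. Applying $G^{-1}$ to any of the five normals gives a positive multiple of $(1,\xi)$ with $|\xi|<0.035$. Every row has slope at most $25$ in absolute value, so all these edges are native, as is the vertex $x^4$. Any two edge directions satisfy $400\le d^\top Gd'\le500$. This verifies (i).

*Margin.* The extreme rays of $C$ are generated by $R(1,-0.04)^\top$ and, approximately, $R(1,0.05)^\top$. Their largest coordinates are approximately $1.35$ and $1.5$. It follows that $q=\Omega(1)$ and $\varepsilon_B=\Omega(1/n)$.

Since $q\le1/8$, each nonzero vector of $D$ is a positive multiple of $R(1,\xi)^\top$ with $|\xi|\le0.07$. A chain vertex therefore maximizes $x_1+\xi'x_2$ over $X$ for some $|\xi'|\le5$. Comparison with the feasible point $(1,0)$ gives $x_1+5|x_2|\ge1$.

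The last two core rows give $x_1+20|x_2|\le1.34$. Hence $|x_2|\le0.023$ and $x_1-25|x_2|\ge0.3$. Every coordinate of a chain vertex is thus at least $0.006/m$, and its bulk coordinates are $O(1/m)$. For large $n_0$, this proves both $\varepsilon\le\varepsilon_B$ and the margin with eight saturated coordinates.

*Part (a).* Set $\eta=\varepsilon$, so that the edges $[x^1,x^2]$, $[x^2,x^3]$, and $[x^3,x^4]$ have length $O(\varepsilon)$. Place one port on each, and join the three ports in a triangle. Let $\tau$ control the middle port and $\tau'$ the other two. The selected marks are:

| $(\tau,\tau')$ | $(1,-1)$ | $(-1,1)$ | $(1,1)$ | $(-1,-1)$ |
|---|---|---|---|---|
| Marks | $*,+,+$ | $-,-,*$ | $-,+,*$ | $*,-,+$ |
| Triangle value | $3$ | $3$ | $-1$ | $-1$ |

Proposition 6 applies with $(v_1-v_0)/e=4/3$.

*Part (b).* Set $\eta=10^{-4}$, so that the plane does not depend on $\varepsilon$. Replace the triangle by a star with the same three leaves, whose centre is a fourth port on the vertex $x^4$. The centre has $\ell=0$, so (ii) holds. Its mark is $*$, so the values are $3$ and $1$, and $(v_1-v_0)/e=2/3$.

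In both parts, apply (3) with a small multiple of $\delta$ and take $n_0$ large. □

## 5 RELATED WORK

**Rank-two certification.** The model, the response chain, and the width-two certificate are due to Anonymous (2026), which also uses large native fields to pin columns. Its Appendix F.5 gives an instance on which that particular certificate has width exactly $2nW\varepsilon^2$. Theorem 1 applies to every polynomial-time certificate. The earlier hardness proof encodes labels in the lifts of fixed projected points, whereas ours moves the projections along edges.

**Hardness of approximation.** The construction behind Lemma 5 comes from the Vertex Cover reduction of OpenAI (2026). We borrow its independent constraints on pairs of positions, its compatibility norm, and its decoding from gradients of conditional means. We use martingale differences for the variance step and add penalties for violated arcs, but claim no novelty for that method. Related gaps for sparsest cut were obtained under the Unique Games Conjecture by Chawla et al. (2006) and Khot & Vishnoi (2015). Our contribution is to realize such a gap, with asymptotically no loss, using nonnegative inner products in one rank-two tube.

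**Cuts and bilinear bounds.** Minimum-cut optimization over ordered labels is classical (Kolmogorov & Zabih, 2004; Darbon, 2009). The product inequality in Section 4.1 is one of the envelopes of McCormick (1976).

## 6 CONCLUSION

Unless $\mathrm P=\mathrm{NP}$, the width $2nW\varepsilon^2$ cannot be reduced by any constant factor across the rank-two model. With a coordinate margin and $o(n)$ saturated coordinates, the optimal constant is $4/3$.

Two finer questions remain open. We do not determine the constant under margin when linearly many coordinates saturate. For a plane held fixed while $\varepsilon\to0$, we locate the worst-case constant only between $2/3$ and $2$.

## A THE BOOLEAN GAP

Notation in this appendix is local. A Label Cover instance is a bipartite list of constraints, each requiring a given map to send the left endpoint's label to the right endpoint's label. For every fixed $\gamma>0$, there are constant alphabets for which it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the constraints (Arora et al., 1998; Raz, 1998). This is our only hardness input.

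### A.1 Construction and completeness

Fix a large integer $h$. Set $d=h^4$, $\gamma=h^{-2}$, and $\rho=\lfloor\delta\sqrt d/2\rfloor$.

A *seed* $e$ selects one constraint $e_{jk}$ for each pair $j<k$ in $[d]$. Position $j$ receives its left endpoint and position $k$ its right endpoint. Let $q_j$ be the tuple of endpoints received by $j$, and let $\Sigma_j$ be the product of their alphabets. A tuple $(a_j)\in\prod_j\Sigma_j$ is *consistent* if, for every $j<k$, the relevant entries of $a_j$ and $a_k$ satisfy $e_{jk}$.

For weights $\xi=(\xi_j)$ with $\xi_j\in\mathbb R^{\Sigma_j}$, define the seminorm

$$\|\xi\|_e=\max_{(a_j)\text{ consistent}}\Big|\sum_j\xi_j(a_j)\Big|\le\sum_j\|\xi_j\|_\infty .$$

A *grid weight* has all entries in $\frac1d\mathbb Z\cap[-1,1]$. Its *view* $[e,\xi]$ records $\xi$ and those $q_j$ for which $\xi_j\ne0$. There is one Boolean variable for each view and each level $r\in\frac1d\mathbb Z\cap(-d,d]$. Every seed contributes the following.

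- **Tests.** For each grid weight $\xi$ without zero entries and each level $r\in(-\rho,\rho]$, compare $([e,\xi],r)$ with $([e,-\xi],r)$. Let $T$ be the number of these tests.
- **Arcs.** For distinct variables with $r'\le r-\|\xi-\xi'\|_e$, add $d^2T$ copies of the arc from $([e,\xi],r)$ to $([e,\xi'],r')$.

There are polynomially many seeds, and each contributes a bounded number of tests and arcs. This gives the constant $L$.

Suppose a labeling satisfies every constraint. It determines $a_j$ from $q_j$. Give a variable the sign $+1$ exactly when $Y=\sum_j\xi_j(a_j)\ge r$. This rule depends only on the view and the level, and violates no arc.

A test is cut whenever $|Y|>\rho$. In a random test, $Y$ is a sum of $d$ independent, identically distributed, bounded symmetric variables of variance at least $1/3$. The Berry–Esseen theorem gives $\Pr[|Y|\le\rho]\le0.7\delta+O(d^{-1/2})$. The score is therefore at least $1-\delta$ for large $h$.

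### A.2 Soundness

Suppose every labeling satisfies at most a $\gamma$ fraction of the constraints. Consider an assignment of positive score, and call a seed *bad* if one of its arcs is violated. At most a $d^{-2}$ fraction of the seeds are bad.

**A Lipschitz function.** Let $f([e,\xi])$ be the largest level with sign $+1$, or $-d$ if there is none. For a good seed, the arcs make the sign $+1$ exactly at the levels $r\le f$. They also make $f$ 1-Lipschitz for $\|\cdot\|_e$ on the grid.

For a good seed, extend $f$ by $F(e,\xi)=\min_{\xi'}\{f([e,\xi'])+\|\xi-\xi'\|_e\}$, where $\xi'$ ranges over grid weights. For a bad seed, put $F=0$. Draw $e$ uniformly, and draw all weight entries independently and uniformly from $[-1,1]$. We will prove

$$\mathbb E\operatorname{Var}(F\mid e)\le3d/h.\tag{9}$$

Let $\hat\xi$ be $\xi$ rounded away from zero to the grid, so that $\|\xi-\hat\xi\|_e\le1$. For a good seed, the fraction of cut tests is at most

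$$\frac{\mathbb E_\xi|f([e,\hat\xi])-f([e,-\hat\xi])|}{2\rho}\le\frac{1+\sqrt{\operatorname{Var}(F\mid e)}}{\rho}.$$

Thus (9) bounds the score by $d^{-2}+(1+\sqrt{3d/h})/\rho$, which is at most $\delta$ for large $h$.

**Hiding a few positions.** For $H\subset[d]$ of size $h-1$, let $F^H$ be the value of $f$ at $\hat\xi$ after the blocks in $H$ are set to zero. This function depends only on $(q_j,\xi_j)_{j\notin H}$. We have $|F-F^H|\le h$ on good seeds and $|F-F^H|\le d$ on bad seeds.

Define the martingale differences $\mathsf D_jF=\mathbb E[F\mid e,\xi_{\le j}]-\mathbb E[F\mid e,\xi_{<j}]$. By orthogonality,

$$\sum_j\mathbb E(\mathsf D_jF)^2=\mathbb E\operatorname{Var}(F\mid e),\qquad\sum_j\mathbb E\big(\mathsf D_j(F-F^H)\big)^2\le h^2+1.\tag{10}$$

Fix $I\subset[d]$ of size $h$. For $j\in I$, let $\mathcal P_j$ be the σ-field generated by:

- the constraints on pairs not contained in $I$;
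- the tuple $q_j$ and the block $\xi_j$;
- the blocks $\xi_k$ with $k<j$ and $k\notin I$.

Put $g_j=\mathbb E[\mathsf D_jF\mid\mathcal P_j]$. The function $\mathsf D_jF^{I\setminus\{j\}}$ is $\mathcal P_j$-measurable, and conditional expectation is an orthogonal projection. Therefore

$$\mathbb E(\mathsf D_jF)^2\le\mathbb Eg_j^2+\mathbb E\big(\mathsf D_j(F-F^{I\setminus\{j\}})\big)^2.\tag{11}$$

**Decoding.** As a function of $\xi_j$, the function $g_j$ has mean zero. Its gradient is $\mathbb E[\nabla_jF\mid\mathcal P_j]$ almost everywhere, and has $\ell_1$ norm at most one. Let $a_j\in\Sigma_j$ index the first entry of largest magnitude in this gradient, and let $\sigma_j$ be its sign. Both are $\mathcal P_j$-measurable. The Poincaré inequality on the cube gives

$$\mathbb Eg_j^2\le\mathbb E\|\nabla_jg_j\|_2^2\le\mathbb E\|\nabla_jg_j\|_\infty=\mathbb E[\sigma_j\,\partial_{j,a_j}F].$$

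By the Lipschitz bound, $\sum_{j\in I}\sigma_j\partial_{j,a_j}F$ is at most the largest number of the labels $a_j$ that occur in one consistent tuple. This number is at most one plus the number of pairs $j<k$ in $I$ for which $(a_j,a_k)$ satisfies $e_{jk}$.

For any such pair, condition on all weights and on all constraints except $e_{jk}$. Then $a_j$ depends only on the left endpoint of $e_{jk}$, and $a_k$ only on its right endpoint. They define a labeling of the source instance, so the pair is satisfied with probability at most $\gamma$. Hence

$$\sum_{j\in I}\mathbb Eg_j^2\le1+\binom h2\gamma\le\frac32 .$$

Average (11) over $I$ and $j\in I$. Given $H=I\setminus\{j\}$, the index $j$ is uniform outside $H$. Using (10),

$$\frac1d\,\mathbb E\operatorname{Var}(F\mid e)\le\frac3{2h}+\frac{h^2+1}{d-h+1}\le\frac3h .$$

This proves (9) and Lemma 5. □

## B MONOTONE LIFTS AND RANDOM SIGNS

### B.1 Proof of Lemma 8

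We lower the upper bounds on the saturated coordinates until the residual is forced, and then compare the forced residuals at two vertices.

**Coordinates.** The margin makes $\lambda=u+v$ strictly positive. Put $\theta_j=v_j/\lambda_j$ and $\bar\theta=\sum_j\lambda_j\theta_j/\sum_j\lambda_j$. Every $y\in S$ has the form $y_j=\lambda_jY(\theta_j)$ for an affine function $Y$, and $\langle y,\mathbf 1\rangle$ has the sign of $Y(\bar\theta)$.

If $x$ precedes $x'$ on the chain, then $x'-x$ has negative first response and positive second response. Inverting the Gram matrix of the generators of $D$ gives $x'-x=-\alpha(u-qv)+\alpha'(v-qu)$ with $\alpha,\alpha'>0$. The affine function of $x'-x$ is therefore strictly increasing.

We construct lifts whose residuals on $N$ are nondecreasing where $\theta_j\ge\bar\theta$ and nonincreasing where $\theta_j\le\bar\theta$. These requirements are linear, so once such lifts exist, a linear program finds them.

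**Tightening.** Write $a=z+\mathbf 1$. By the margin, $z$ is a residual at a chain vertex $x$ exactly when

$$a-\mathbf 1\in S^\perp,\qquad0\le a\le2,\qquad a_j\le(1+\varepsilon-x_j)/\varepsilon\quad(j\notin N).$$

If some solution vanishes outside $N$, it works at every vertex and we are done.

Otherwise, for $t\ge0$ and $j\notin N$, put $\beta_j=(1+\varepsilon-x_j)/\varepsilon-t\lambda_j$, and let $M_j$ be $\beta_j$ clipped to $[0,2]$. Put $M_j=2$ on $N$. At each vertex, take the largest $t$ for which some solution satisfies $a\le M$, and fix such a solution.

Feasibility is membership in a planar zonotope. It is described by a fixed finite list of inequalities $\langle y,\mathbf 1\rangle\le\sum_j\max\{y_j,0\}M_j$ with $y\in S$ (Anonymous, 2026, equation (27)). One of these is tight at $t$ and fails under arbitrarily small increases of $t$. For this $y$:

- $a_j=M_j$ where $y_j>0$, and $a_j=0$ where $y_j<0$;
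- some *critical* index $i\notin N$ has $y_i>0$ and $0<\beta_i\le2$;
- consequently $\langle y,\mathbf 1\rangle>0$, so $Y(\bar\theta)>0$.

The indices with $y_j=0$ share one value of $\theta$. Redistribute $\sum\lambda_ja_j$ among them, first filling those outside $N$ and then giving those in $N$ a common value. This preserves feasibility.

**Comparison.** Let $x$ precede $x'$, and use primes for the data at $x'$. Outside $N$, the difference $\beta'-\beta$ is $\lambda$ times a strictly decreasing affine function of $\theta$. Call its root $\theta^*$. Then $M'\ge M$ to the left of $\theta^*$, and $M'\le M$ to its right.

Suppose $a'_j<a_j$ for some $j\in N$ with $\theta_j\ge\bar\theta$. Then $Y(\theta_j)\ge0\ge Y'(\theta_j)$. Since $Y'(\bar\theta)>0$, the function $Y'$ is decreasing and has a root $\theta'\in(\bar\theta,\theta_j]$. We derive a contradiction with $a'-a\in S^\perp$.

*Case $\theta^*\ge\theta'$.* To the left of $\theta'$, we have $a'=M'\ge M\ge a$, with strict inequality at the critical index of $x'$. To its right, $a'=0\le a$. Thus $\langle y',a'-a\rangle>0$.

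*Case $\theta^*<\theta'$.* Let $\theta^0$ be the root of $Y$ if it has one below $\bar\theta$, and let $\theta^0=-\infty$ otherwise. Put $\mu=\max\{\theta^*,\theta^0\}$, so that $\mu<\theta'$. The signs of $a'-a$ are as follows.

- To the left of $\mu$, we have $a'=M'$, and either $a=0$ or $M'\ge M$. Hence $a'\ge a$.
- Strictly between $\mu$ and $\theta_j$, the function $Y$ is positive. Hence $a=M\ge M'\ge a'$.
- At $\theta_j$, indices outside $N$ have $a=M\ge a'$, because $a_j>0$. Indices in $N$ behave like $j$.
- To the right of $\theta_j$, we have $a'=0\le a$.

Therefore $\sum_i\lambda_i(\mu-\theta_i)(a_i'-a_i)>0$.

Both cases are impossible. Exchanging $u$ and $v$ reverses both the chain and the order of the $\theta_j$, which handles the indices with $\theta_j\le\bar\theta$. □

### B.2 Proof of Lemma 9

By linear-programming duality, the maximum equals $\min_{y\in S}\sum_j\rho_j|\sigma_j-y_j|$. Let $\tilde y_j$ be $y_j$ clipped to $[-1,1]$. Then

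$$|\sigma_j-y_j|\ge1-\sigma_j\tilde y_j,\qquad\tilde y_j=\frac12\int_{-1}^1\operatorname{sgn}(y_j-t)\,dt .$$

The maximum is therefore at least $\|\rho\|_1-\max_\chi\sum_j\rho_j\sigma_j\chi_j$. Here $\chi$ ranges over the sign patterns obtained by separating the $n$ rows of $R$ with a line in the plane. There are at most $n^2-n+2\le n^2$ such patterns.

By 8-wise independence, each of these sums has eighth moment at most $105n^4$. Their expected maximum is thus at most $(105n^6)^{1/8}\le2n^{3/4}$. □
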